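\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\cg}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{The level of the likelihood ratio test for non smooth models of marginal and conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discrete conditional independence models which constrain the same interaction in two marginals are typically non smooth, and Colombi and Forcina proposed to repair them by giving up independence in some contexts. We ask when a repair is needed for the likelihood ratio test, referred to the usual chi-squared distribution, to keep its asymptotic level. In all their motivating examples the singularities at complete independence turn out to be harmless, but other singularities need not be. Suppose that $X$ and $Y$ are independent given each of two or more sets of covariates. We prove that the test is valid at every positive table, whatever the numbers of categories of the covariates, if and only if the sets are nested and one of $X,Y$ is binary. In particular, the test fails for simultaneous marginal and conditional independence in a $3\times3\times5$ table. For two binary variables which are independent given each of two covariates, the limiting probability of rejecting a true model can be arbitrarily close to one.
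\end{abstract}
\end{frontmatter}

\section{Introduction}

When a set of conditional independencies can be expressed within a hierarchical and complete marginal log-linear parameterization, the model is a curved exponential family and its deviance is asymptotically chi-squared \citep{BR02}. If an interaction is constrained in two different marginals, the model may instead have singularities, as in the chain graph model of \citet{Drton09a}; see also \citet{Evans15}. \citet{CF14} studied this situation and proposed to restore smoothness by imposing one of the statements only for certain configurations, or contexts, of its conditioning variables. Their formal analysis is carried out at complete independence.

Such a repair weakens the hypothesis, and its main reward is a chi-squared test. It is then natural to ask what would happen if we kept all the contexts, added up the degrees of freedom of the statements and used the chi-squared table anyway. Lack of smoothness does not settle this question, because a non standard limit may be stochastically smaller or larger than the standard one \citep[Examples 1.1 and 1.2]{Drton09b}.

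The known results closest to our problem point to a conservative test. For the Gaussian model defined by $X\ci Y$ and $X\ci Y\mid Z$, the limit of the deviance at a singularity is the minimum of two $\chi^2_2$ variables, and the discrete model with binary $Z$ behaves similarly \citep{DS07,Drton09b}. \citet{Glonek93} proved that a Wald test of collapsibility is conservative at its singularity, a result extended to other single constraints by \citet{DX16}. \citet{HS23} studied the likelihood ratio test for a vanishing inner product, a constraint which also appears below, and \citet{MAR19} proposed approximations for use near singularities. We are not aware of a published discrete conditional independence model whose chi-squared test exceeds its asymptotic level at a fixed positive table.

In this paper we show that this happens in some of the simplest models. We also determine exactly when it happens within the class where the same two variables are independent given several conditioning sets. The mechanism is as follows. A repeated interaction turns one linear constraint on the tangent cone into a quadratic constraint. At complete independence this is bilinear in two independent normal vectors, and costs at most one degree of freedom. At other singular tables the remaining constraints may correlate the two vectors, and a single equation may then cost many degrees of freedom.

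Section 2 contains the notations and a lower bound for the limit of the deviance. In section 3, after some examples, we treat complete independence and then arbitrary positive tables. In section 4 these results are combined into the classification and their consequences for context specific restrictions are discussed.

\section{Notations and preliminary results}

All variables have finitely many categories and, unless otherwise stated, tables are strictly positive. A model is the set of tables which satisfy a finite list of statements $X_A\ci X_B\mid X_C=x_C$. Such a statement amounts to $(n_A-1)(n_B-1)$ equations, where $n_A$ is the number of configurations of $X_A$; the total number of equations is denoted by $\nu$. The \emph{chi-squared test} of level $\alpha\in(0,1)$ rejects when the deviance $G_n^2$ against the saturated model, in a multinomial sample of size $n$, exceeds the upper $\alpha$ quantile $c_{\nu,\alpha}$ of $\chi^2_\nu$.

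\subsection{Models with several conditioning sets}

Let $X\in\{0,\dots,a\}$ and $Y\in\{0,\dots,b\}$, where $1\le a\le b$, and let $Z=(Z_1,\dots,Z_d)$ be a vector of covariates. For a family $\cg C$ of subsets of $\{1,\dots,d\}$, the model $\cg M(\cg C)$ is defined by
$$
X\ci Y\mid Z_C\qquad\text{for all } C\in\cg C .
$$
A \emph{context} is an event $E=\{Z_C=z_C\}$ with $C\in\cg C$, and $1_E$ is its indicator. A covariate may have a single category, which amounts to its being absent. Contexts which coincide as events are counted once, so that $\nu$ is $ab$ times the number of distinct contexts.

For a fixed distribution of $(Y,Z)$, the constraints are $\nu$ linear equations in the conditional distribution of $X$, and they have a positive solution. Hence the codimension of $\cg M(\cg C)$ is at most $\nu$. Using the codimension in place of $\nu$ could therefore only aggravate the failures described below.

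\subsection{The limit of the deviance}

Fix a table $p$ in the model. Let $\cg H$ be the space of real functions of the cells, with inner product $\ip{s}{s'}=\E_p(ss')$, and let $\xi$ be a standard normal vector in $\cg H$. The differential of a function $F$ of the table, denoted $dF(s)$, is the derivative of $F(p(1+ts))$ at $t=0$; gradients are taken in $\cg H$. The tangent cone $\cg T_p$ is the set of limits of sequences $(q_k/p-1)/t_k$, where $t_k\downarrow0$ and $q_k$ is a positive multiple of a table in the model. Allowing multiples just adds the constant functions to the usual cone.

\begin{lemma}\label{le:chernoff}
Under $p$, the deviance converges in distribution to $\Lambda_p=\dist^2(\xi,\cg T_p)$.
\end{lemma}
\begin{proof}
This is the theorem of \citet{Chernoff54}, which applies at every point of a semi-algebraic submodel of a regular exponential family; see \citet[Theorem 2.6, Lemma 3.3 and Remark 3.4]{Drton09b}.
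\end{proof}

\begin{definition}
The table $p$ is \emph{conservative} if $P(\Lambda_p>c)\le P(\chi^2_\nu>c)$ for all $c$. It is \emph{$\alpha$-liberal} if $P(\Lambda_p>c_{\nu,\alpha})>\alpha$ and $\E\Lambda_p>\nu$.
\end{definition}

At a conservative table, the upper limit of the probability of rejection is at most $\alpha$, for every $\alpha$. At an $\alpha$-liberal table its lower limit exceeds $\alpha$. The condition on the mean will be used in section 4.

Now let $p\in\cg M(\cg C)$. For functions $\varphi(X)$ and $\psi(Y)$, write $\varphi_E=\varphi-\E_p(\varphi\mid E)$ and define $\psi_E$ in the same way. The gradients of the constraints span the space $\cg N$ generated by all the functions $\varphi_E\psi_E1_E$. Let $\Pi$ be the orthogonal projector onto $\cg N^\perp$.

\begin{lemma}\label{le:lower}
Let $C_1,C_2\in\cg C$, and suppose that $\varphi(X)$ and $\psi(Y)$ have mean zero given $Z_{C_1}$ and also given $Z_{C_2}$. Let $\cg B_i$ be an orthonormal basis of the functions of $Z_{C_i}$ and set
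\begin{equation}\label{eq:Q}
Q(s)=\sum_{e\in\cg B_1}\ip{s}{\varphi e}\ip{s}{\psi e}-\sum_{e\in\cg B_2}\ip{s}{\varphi e}\ip{s}{\psi e}.
\end{equation}
Let $D$ be the distance from $\Pi\xi$ to $\{s\in\cg N^\perp:Q(s)=0\}$.
\begin{itemize}
\item[(i)] $\Lambda_p\ge U+D^2$, where $U\sim\chi^2_{\dim\cg N}$ is independent of $D$.
\item[(ii)] Write $Q(s)=y'Ay$, where $y$ lists the inner products in (\ref{eq:Q}), and let $\Sigma$ be the Gram matrix of the corresponding functions $\Pi(\varphi e),\Pi(\psi e)$. Then $D$ is distributed as the distance from a standard normal vector $\zeta$ to the zero set of the quadratic form with matrix $\Sigma^{1/2}A\Sigma^{1/2}$. For fixed $\zeta$, this distance is a lower semicontinuous function of the matrix.
\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{The chi-squared test when no context is omitted}

\subsection{Motivating examples}

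\begin{example}\label{ex:nested}
The simplest model with a repeated interaction is $X\ci Y$, $X\ci Y\mid Z_1$. If a further covariate is added to both conditioning sets, we obtain $1\ci2\mid3$, $1\ci2\mid(3,4)$, which is Example 3 of \citet{CF14}. Here and below we follow the numbering of their arXiv version.
\end{example}

\begin{example}\label{ex:cross}
In the model $X\ci Y\mid Z_1$, $X\ci Y\mid Z_2$ the conditioning sets are not nested. If we also require $X\ci Y\mid(Z_1,Z_2)$ and add a common covariate, we obtain $1\ci2\mid(3,4)$, $1\ci2\mid(3,5)$, $1\ci2\mid(3,4,5)$, their Example 6.
\end{example}

\begin{example}\label{ex:drton}
The model $1\ci(2,4)$, $2\ci4\mid(1,3)$ of \citet{Drton09a} is not of the form $\cg M(\cg C)$. It may be written, with the same $\nu$, as $2\ci1$, $4\ci1\mid2$, $4\ci2\mid(1,3)$.
\end{example}

\subsection{The case of complete independence}

We say that a model is \emph{ordered} if its variables can be numbered $X_1,\dots,X_m$ so that every statement reads $X_v\ci X_B\mid X_C=x_C$, with $v$ larger than all the elements of $B\cup C$. Every $\cg M(\cg C)$ is ordered. So are all five motivating examples of \citet{CF14}: use the order $1,3,2,4$ for the one in Example \ref{ex:drton}, and put variable 1 last in the others.

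\begin{theorem}\label{th:ind}
In an ordered model, every completely independent table is conservative.
\end{theorem}
\begin{proof}
Let $\cg H_v$ consist of the functions of $X_1,\dots,X_v$ which have mean zero given $X_1,\dots,X_{v-1}$. Together with the constants, these spaces give an orthogonal decomposition $\xi=\xi_0+\xi_1+\dots+\xi_m$. Consider
$$
q_t=p\,(1+t\xi_0)\prod_{v=1}^m(1+ts_v),\qquad s_v\in\cg H_v .
$$
For small $t$, the conditional distribution of $X_v$ given its predecessors is $p(x_v)(1+ts_v)$. Thus $X_v\ci X_B\mid X_C=x_C$ holds if, for every $x_v$ but one, the $q_t$-average of $s_v(x_v,\cdot)$ over $\{X_B=x_B,X_C=x_C\}$ does not depend on $x_B$. After clearing denominators, these are homogeneous linear equations in $s_v$, whose coefficients are polynomials in $t,s_1,\dots,s_{v-1}$. Let $\nu_v$ be the number of equations attached to $v$, so that $\sum\nu_v=\nu$.

For given $t$, define $s_v$ recursively as the projection of $\xi_v$ onto the solution space of these equations, and put $\Gamma_t=\sum_v\|\xi_v-s_v\|^2$. Given $\xi_1,\dots,\xi_{v-1}$, the $v$th term is chi-squared with at most $\nu_v$ degrees of freedom. Hence $\Gamma_t$ is stochastically not larger than $\chi^2_\nu$.

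For fixed $\xi$ the $s_v$ are bounded. So, for small $t$, $q_t$ is positive and satisfies the statements, and $(q_t/p-1)/t=\xi_0+\sum s_v+O(t)$. Every accumulation point of this vector belongs to $\cg T_p$. Therefore $\Lambda_p\le\liminf_k\Gamma_{1/k}$, and the result follows from Fatou's lemma.
\end{proof}

\subsection{The general case}

\subsubsection{Nested conditioning sets and a binary variable}

Let $a=1$ and let $\cg C$ be nested, that is, totally ordered by inclusion. The contexts form a forest: each is either a leaf, or an inner context $E$ partitioned by its children $E_0,\dots,E_k$. Let $f_E=P(X=1\mid E)$. Let $g_E$ and $h_E$ be the row vectors with entries $P(Y=y\mid E)$ and $\mathrm{Cov}(X,1_{Y=y}\mid E)$, $y=1,\dots,b$. For an inner context, let $u_E$ be the vector with entries $f_{E_j}-f_{E_0}$ and $V_E$ the matrix with rows $P(E_j\mid E)(g_{E_j}-g_E)$, $j=1,\dots,k$. The law of total covariance gives
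$$
h_E=\sum_{j=0}^kP(E_j\mid E)\,h_{E_j}+u_E'V_E ,
$$
so the model is defined by
\begin{equation}\label{eq:forest}
h_E=0\ \text{ at the leaves},\qquad u_E'V_E=0\ \text{ at the inner contexts}.
\end{equation}

The vectors $h_E$ at the leaves and the pairs $(u_E,V_E)$ are part of a smooth coordinate system for positive tables. It is completed by the masses of the leaves, the values of $f_E,g_E$ at the roots, and the distribution of $Z$ given $X$, $Y$ and the leaf. Indeed, once the masses are known, $f_E,g_E,u_E,V_E$ determine $f$ and $g$ at the children of $E$ by an invertible linear map.

Call an inner context \emph{null} if $u_E=0$ at $p$. At a null context the gradients of the entries of $u_E$ span the space $\cg S_E$ of the functions $(X-f_E)e$, where $e$ is constant on each child, vanishes outside $E$ and has mean zero. Let $\cg R$ be spanned by the gradients of the constraints (\ref{eq:forest}) at all the other contexts, including the leaves.

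\begin{lemma}\label{le:orth}
The spaces $\cg R$ and $\cg S_E$, $E$ null, are mutually orthogonal. If $E$ and $F$ are null, possibly equal, then $dV_F$ vanishes on $\cg S_E$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:nested}
If $X$ is binary and $\cg C$ is nested, every table in $\cg M(\cg C)$ is conservative.
\end{theorem}
\begin{proof}
Different contexts involve different coordinates in (\ref{eq:forest}), and the $b$ constraints at a context which is not null have independent differentials. Hence $s\in\cg T_p$ provided that $s\perp\cg R$ and that, for each null $E$, the pair $(du_E(s),dV_E(s))$ is the initial velocity of a curve in $\{u'V=0\}$ starting from $(0,V_E)$.

By Lemma \ref{le:orth} we may write $\xi=\xi_{\cg R}+\sum_E\xi_E+\xi_*$, with independent components in $\cg R$, in the spaces $\cg S_E$ and in their orthogonal complement. For null $E$, put $\dot V_E=dV_E(\xi_*)$. The column space of $V_E+t\dot V_E$ has constant dimension, at most $b$, for small $t>0$. It has a limit $\cg L_E$ as $t\downarrow0$, because its Pl\"ucker coordinates may be taken to be polynomials in $t$. Let $s_E$ be the projection of $\xi_E$ onto $\{s\in\cg S_E:du_E(s)\perp\cg L_E\}$, and set $s=\xi_*+\sum_Es_E$.

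Then $s\perp\cg R$ and, by Lemma \ref{le:orth}, $dV_E(s)=\dot V_E$ and $du_E(s)=du_E(s_E)\perp\cg L_E$. The required curve is obtained by pairing $V_E+t\dot V_E$ with the projection of $t\,du_E(s)$ onto the orthogonal complement of its column space. Therefore
$$
\Lambda_p\le\|\xi_{\cg R}\|^2+\sum_E\|\xi_E-s_E\|^2 .
$$
Given $\xi_*$, the right hand side is chi-squared with at most $b$ degrees of freedom for each context, thus at most $\nu$ in all.
\end{proof}

\subsubsection{Two polytomous variables}

When neither variable is binary, the test fails already for the model in Example \ref{ex:nested}.

\begin{theorem}\label{th:poly}
Consider the model $X\ci Y$, $X\ci Y\mid Z$ with $a,b\ge2$, and put $r=(a-1)(b-1)$. Let $Z$ have $ab$ categories if $r\ge2$, and five categories if $r=1$. Then, for every $\alpha$, the model contains an $\alpha$-liberal table. Moreover, if $r\ge2$,
$$
\sup_pP(\Lambda_p>c)\ge P(\chi^2_{\nu+r-1}>c)\qquad\text{for all }c.
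$$
\end{theorem}
\begin{proof}
\emph{The tables.} Let $I\in\{1,\dots,a\}$ and $J\in\{1,\dots,b\}$ be independent, and let $Z$ be the pair $(I,J)$, possibly with one category split in two. Define a table $p_0$, which has empty cells, as follows. Given $Z$, the variables $X$ and $Y$ are independent; $X=I$ with probability $t_I\in(0,1)$ and $X=0$ otherwise; $Y=J$ with probability $t_J'\in(0,1)$ and $Y=0$ otherwise. Then $X\ci Y$ holds as well.

For $0<\eta<1$, define $p_\eta$ by mixing each conditional distribution of $X$ given $Z$ with the marginal distribution of $X$, with weights $1-\eta$ and $\eta$, and doing the same for $Y$, keeping the two conditionally independent. This table is positive, belongs to the model and has the same marginals of $X$, of $Y$ and of $Z$ as $p_0$. Let $\varphi(0)=-1$ and $\varphi(i)=1/t_i-1$, and define $\psi$ similarly. For every $\eta$ these functions have mean zero given $Z$. So Lemma \ref{le:lower} applies, with
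$$
Q(s)=\sum_e\ip{s}{\varphi e}\ip{s}{\psi e},
$$
where $e$ runs over an orthonormal basis of the centred functions of $Z$.

\emph{The linear constraints.} Write $\cg N$ as an orthogonal sum $\cg N_1\oplus\cg N_2$, where $\cg N_1$ is generated by the statement $X\ci Y\mid Z$. For $\eta>0$, $\cg N_1$ has dimension $\nu-ab$, and it is orthogonal to all functions of $(X,Z)$ and of $(Y,Z)$. If $\tilde\varphi(X)$ and $\tilde\psi(Y)$ are centred, with means $\tilde f$ and $\tilde g$ given $Z$, the projection of $\tilde\varphi\tilde\psi$ onto $\cg N_1^\perp$ is
$$
\tilde\varphi\tilde\psi-(\tilde\varphi-\tilde f)(\tilde\psi-\tilde g)=\tilde f\tilde\psi+\tilde g\tilde\varphi-\tilde f\tilde g .
$$
These functions span $\cg N_2$, and the one obtained from $(\varphi,\psi)$ is zero for every $\eta$.

Let $u$ and $v$ run over orthonormal bases of the centred functions of $I$ and of $J$. A basis of the centred functions of $X$ consists of $\varphi$ and of the functions with value $0$ at $0$ and $u(i)/t_i$ at $i$; under $p_0$ the latter equal $u(I)(1+\varphi)$. With the analogous basis for $Y$, the remaining $ab-1$ generators of $\cg N_2$ become, at $\eta=0$,
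\begin{equation}\label{eq:gen}
u\psi,\qquad v\varphi,\qquad uv(1+\varphi+\psi).
\end{equation}
They are linearly independent under $p_0$, because $1,\varphi,\psi$ are orthogonal and non zero given $Z$. All inner products are continuous in $\eta$. Hence $\dim\cg N=\nu-1$ for small $\eta>0$, and the matrix $\Sigma$ of Lemma \ref{le:lower} converges to the one computed under $p_0$, with $\Pi$ the projector orthogonal to (\ref{eq:gen}). By Lemma \ref{le:lower}(ii) and Fatou's lemma, it is then enough to establish the required inequalities for $U+D^2$, where $U\sim\chi^2_{\nu-1}$ and $D$ is computed under $p_0$.

If $s$ is orthogonal to (\ref{eq:gen}), the terms of $Q$ with $e=u$ or $e=v$ vanish, while for $e=uv$
\begin{equation}\label{eq:diff}
4\ip{s}{\varphi e}\ip{s}{\psi e}=\ip{s}{e}^2-\ip{s}{(\varphi-\psi)e}^2 .
\end{equation}

\emph{The case $r\ge2$.} Let $Z=(I,J)$ be uniform and all $t_i,t_j'$ equal to $t$. Then $\varphi$ and $\psi$ have conditional variance $\sigma^2=1/t-1$. For the $r$ functions $e=uv$, the $2r$ vectors $\Pi[(\varphi-\psi)e]=(\varphi-\psi)e$ and $\Pi e$ are orthogonal, with squared norms $2\sigma^2$ and $2\sigma^2/(1+2\sigma^2)$ respectively. By (\ref{eq:diff}), in orthonormal coordinates $x,y\in\mathbb R^r$, the equation $Q=0$ reads
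$$
\|x\|^2-\|y\|^2/(1+2\sigma^2)=0 .
$$
As $t\to0$ the form tends to $\|x\|^2$, so $\liminf D^2$ is at least a $\chi^2_r$ variable. Both assertions follow from Fatou's lemma.

\emph{The case $a=b=2$.} Take $P(I=1)=P(J=1)=t_1=t_1'=t$ and $t_2=t_2'=1/2$, and split the category $(2,2)$ into two equally likely halves. Choose $u$ and $v$ to be the same function on $\{1,2\}$, so that $\{u(1)-u(2)\}^2=1/\{t(1-t)\}$. Besides $u$, $v$ and $e=uv$, the basis contains the normalized contrast $e_*$ between the two halves. The functions $\varphi e_*$ and $\psi e_*$ are orthonormal, and orthogonal to all functions of $(X,Y,I,J)$.

The exchange of $(X,I)$ with $(Y,J)$ is an isometry which preserves the span of (\ref{eq:gen}). Under it $e$ is even and $(\varphi-\psi)e$ is odd, so their projections are orthogonal. Put $\kappa=\|\Pi e\|^2\le1$. The odd part of the span of (\ref{eq:gen}) is generated by $v\varphi-u\psi$. Since $P(I=i)\,\mathrm{Var}(\varphi\mid I=i)=1-t$ for both values of $i$,
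$$
\|\Pi[(\varphi-\psi)e]\|^2=\min_k\|\varphi v(u-k)-\psi u(v-k)\|^2=2(1-t)\min_k\sum_{i=1}^2\{u(i)-k\}^2=\frac1t .
$$
In orthonormal coordinates, $Q=0$ therefore reads
$$
x_1^2=t\,(\kappa x_2^2+4x_3x_4).
$$
Every solution satisfies $x_2^2+4x_3x_4\ge0$ and $x_1^2\le2t\|x\|^2$, and a solution nearest to $\zeta$ has norm at most $\|\zeta\|$. Thus $\liminf_{t\to0}D^2\ge\zeta_1^2+\Delta$, where $\Delta$ is the squared distance from $(\zeta_2,\zeta_3,\zeta_4)$ to $\{x_2^2+4x_3x_4\ge0\}$. Now $U+\zeta_1^2\sim\chi^2_\nu$ is independent of $\Delta$, which is positive with positive probability. By Fatou's lemma, for small $t$ we have $P(U+D^2>c_{\nu,\alpha})>\alpha$ and $\E(U+D^2)>\nu$.
\end{proof}

\begin{example}
In a $3\times4\times6$ table, $\nu=42$ and the bound in Theorem \ref{th:poly} is given by $\chi^2_{43}$; for a nominal level of $0.05$ it is about $0.06$. As $a,b\to\infty$, we have $(r-1)/\sqrt{2\nu}\to1/\sqrt2$ and the bound tends to about $0.17$.
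\end{example}

\subsubsection{Conditioning sets which are not nested}

Let $\cg C$ be one of the four families of subsets of $\{1,2\}$ which contain $\{1\}$ and $\{2\}$. We construct a table which serves for all of them, starting from binary $X$ and $Y$, now coded as $\pm1$. Let
$$
Z_1=(S_1,T_1,W_1),\qquad Z_2=(S_2,T_2,R,W_2),
$$
where $S_i,T_i,R$ are signs and $W_i\in\{1,\dots,L\}$. Write $S=S_1S_2$, $T=T_1T_2$ and $w=1+S/2$. When $R=1$, the density of the table with respect to the uniform distribution is
\begin{equation}\label{eq:table}
\Big(1+\frac S2+\frac{SX}4\Big)\Big(1+\frac{TY}2\Big)\,\frac{1+L\,1_{W_1=W_2}}2 ;
\end{equation}
when $R=-1$, $X$ and $Y$ are exchanged. This table is positive and satisfies $X\ci Y\mid Z$. Both marginals $(X,Y,Z_1)$ and $(X,Y,Z_2)$ are uniform. Thus it belongs to $\cg M(\cg C)$, and Lemma \ref{le:lower} applies with $\varphi=X$, $\psi=Y$ and $C_i=\{i\}$. The regressions $f=\E(X\mid Z)$ and $g=\E(Y\mid Z)$ never vanish, and are given by
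\begin{equation}\label{eq:fg}
wf=\frac{S(1+R)}8+\frac{wT(1-R)}4,\qquad wg=\frac{S(1-R)}8+\frac{wT(1+R)}4 .
\end{equation}

If $\{1,2\}\in\cg C$, let $\cg N_1$ consist of the functions $(X-f)(Y-g)h(Z)$ and put $M=XY-(X-f)(Y-g)$. Otherwise let $\cg N_1=\{0\}$ and $M=XY$. In both cases $\cg N$ is the orthogonal sum of $\cg N_1$ and
$$
\cg N_2=\{M\,[h_1(Z_1)+h_2(Z_2)]\},
$$
and $\cg N_1$ is orthogonal to all functions of $(X,Z)$ and of $(Y,Z)$.

Let $\omega_0=1,\omega_1,\dots,\omega_{L-1}$ be orthonormal under the uniform distribution on $\{1,\dots,L\}$, and let $\cg A_i$ be the set of monomials in the signs contained in $Z_i$, including the constant $1$. As $\cg B_i$ we take the products $e\,\omega_k(W_i)$, $e\in\cg A_i$. We denote by $Q_k$ the part of (\ref{eq:Q}) with a given $k$.

\begin{lemma}\label{le:trace}
The variables $Q_k(\Pi\xi)$, $k=0,\dots,L-1$, are independent, and their distributions do not depend on $L$. For $k\ge1$ they are identically distributed, with strictly negative mean.
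\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{th:cross}
Let $a=1$, $b\ge1$, and let $\cg C$ be a family of subsets of $\{1,2\}$ which contains $\{1\}$ and $\{2\}$. Let $Z_1$ and $Z_2$ have $4L$ and $8L$ categories. There are tables $p_L\in\cg M(\cg C)$ such that, for every $\alpha$, $p_L$ is $\alpha$-liberal for all large $L$. If $\{1,2\}\notin\cg C$, then $P(\Lambda_{p_L}>c_{\nu,\alpha})\to1$ as $L\to\infty$.
\end{theorem}
\begin{proof}
First let $b=1$ and take the table (\ref{eq:table}). For each $i$, the functions $Xe,Ye$, $e\in\cg B_i$, are orthonormal, so $|Q(s)|\le\|s\|^2$. On $\cg N^\perp$, the form $Q$ depends only on the projection onto the span $\cg J$ of the functions $\Pi(Xe),\Pi(Ye)$, which has dimension at most $24L$. Let $\zeta$ be the projection of $\xi$ onto $\cg J$, and let $s$ be a zero of $Q$ in $\cg J$ nearest to $\zeta$. Then $\|\zeta-s\|=D$ and $\|s\|\le\|\zeta\|$, whence
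$$
|Q(\Pi\xi)|=|Q(\zeta)-Q(s)|\le\|\zeta-s\|\,\|\zeta+s\|\le2D\|\zeta\| .
$$
By Lemma \ref{le:trace}, $Q(\Pi\xi)/L$ converges in probability to a negative constant, while $P(\|\zeta\|^2\le25L)\to1$. So there is a $\delta>0$ such that
\begin{equation}\label{eq:D}
P(D^2\ge\delta L)\to1 .
\end{equation}

A linear relation among the $\nu$ gradients has the form
$$
(h_0+h_1+h_2)XY+h_{12}(X-f)(Y-g)=0,
$$
where $h_0$ is a constant, $h_1,h_2,h_{12}$ are functions of $Z_1,Z_2,Z$, and the terms for sets not in $\cg C$ are absent. The coefficient of $Y$ is $-h_{12}f$, so $h_{12}=0$. Then $h_0,h_1,h_2$ are constants with sum zero, and there are at most two independent relations.

For $b>1$, call $Y^\circ$ the binary variable used above, and obtain $Y$ by splitting the category $Y^\circ=1$ at random into $b$ equally likely categories. The table is in the model, and we use $\psi=Y^\circ$. Let $\psi_2,\dots,\psi_b$ be orthogonal contrasts among the new categories. The additional gradients are $\{X-\E(X\mid E)\}\psi_j1_E$. They are orthogonal to all functions of $(X,Y^\circ,Z)$, so the distribution of $D$ is unchanged. They are also orthogonal for different $j$. For fixed $j$, a relation among them reads $(h_0+h_1+h_2)X+h_{12}(X-f)=0$, and again there are at most two.

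Thus $\dim\cg N\ge\nu-2b$ in all cases. Lemma \ref{le:lower} and (\ref{eq:D}) give $\E\Lambda_{p_L}>\nu$ for large $L$. With the central limit theorem, they also give
$$
P(\Lambda_{p_L}>c_{\nu,\alpha})\ge1-\Phi\big(z_\alpha-\delta L/\sqrt{2\nu}\big)-o(1),
$$
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. Since $\nu\le45bL^2$, the ratio $L/\sqrt{2\nu}$ is bounded away from zero. If $\{1,2\}\notin\cg C$, then $\nu\le13bL$ and the ratio tends to infinity.
\end{proof}

\section{Models which need context specific restrictions}

We can now answer the question posed in the introduction. When $\cg C$ has a single element no interaction is repeated and the model is smooth, so this case is left aside.

\begin{theorem}\label{th:main}
Fix the numbers of categories of $X$ and $Y$, a family $\cg C$ with at least two elements, and $\alpha\in(0,1)$. The following are equivalent:
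\begin{itemize}
\item[(i)] for all numbers of categories of the covariates and all $p\in\cg M(\cg C)$,
$$
\limsup_{n\to\infty}P_p(G_n^2>c_{\nu,\alpha})\le\alpha ;
$$
\item[(ii)] $\cg C$ is nested and at least one of $X,Y$ is binary.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{th:nested} shows that (ii) implies (i). If $a\ge2$, choose an index $j$ which belongs to some element of $\cg C$ but not to all, and give every other covariate a single category. The contexts are then those of $\{\emptyset,\{j\}\}$, and Theorem \ref{th:poly} provides an $\alpha$-liberal table. If $a=1$ and $C,C'\in\cg C$ are not comparable, choose $j\in C\setminus C'$ and $l\in C'\setminus C$, and give every other covariate a single category. The contexts are those of a family of subsets of $\{j,l\}$ which contains $\{j\}$ and $\{l\}$, and Theorem \ref{th:cross} applies.
\end{proof}

Whenever the test fails, stratification can make it fail almost completely.

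\begin{corollary}\label{co:strata}
Suppose that (ii) does not hold, and add a new covariate to every element of $\cg C$. For every $\alpha$ and every $\varepsilon>0$ there are numbers of categories of the covariates, and a table $p$ in the resulting model, at which the lower limit of the probability of rejection exceeds $1-\varepsilon$.
\end{corollary}
\begin{proof}
Let $p^*$ be the $\alpha$-liberal table found above, for a model with $\nu$ equations. Let the new covariate be uniform on $K$ categories and independent of the rest. The constraints act separately on the strata, so $\Lambda_p$ is at least the sum of $K$ independent copies of $\Lambda_{p^*}$. Since $\E\Lambda_{p^*}>\nu$ and $c_{K\nu,\alpha}/K\to\nu$, the result follows from the law of large numbers.
\end{proof}

\begin{example}
In the model $1\ci2\mid3$, $1\ci2\mid(3,4)$ of Example \ref{ex:nested}, the test is always valid if $X_1$ or $X_2$ is binary. If both are ternary and $X_4$ has five categories, its asymptotic level tends to one as the number of categories of $X_3$ grows. In the model $1\ci2\mid(3,4)$, $1\ci2\mid(3,5)$, $1\ci2\mid(3,4,5)$ of Example \ref{ex:cross}, the level can be arbitrarily close to one even when $X_1$ and $X_2$ are binary. By Theorem \ref{th:ind}, neither failure is visible at complete independence.
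\end{example}

A very small restriction of the kind proposed by \citet{CF14} can remove the problem. In the model of Theorem \ref{th:poly}, or in the model $X\ci Y\mid Z_1$, $X\ci Y\mid Z_2$, omit the context given by one category of one covariate. The indicators of the remaining contexts are linearly independent, hence so are the gradients, and the deviance tends to $\chi^2_{\nu-ab}$ at every table. In the second model, with $X$ and $Y$ binary, omitting a single equation thus brings the asymptotic level from nearly one back to $\alpha$.

\begin{remark}
Covariates with a single category are used only in the proof of Theorem \ref{th:main}, to reduce an arbitrary family to the five families of Theorems \ref{th:poly} and \ref{th:cross}. They are not needed for these five families or for their stratified versions. All our results concern a fixed table as $n\to\infty$, and we make no claim of uniformity in $p$. The constant $\delta$ in (\ref{eq:D}) is very small, and we have not determined the smallest tables for which the test fails when $X$ and $Y$ are binary.
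\end{remark}

\section*{Appendix}
\subsection*{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{le:lower}]
(i) Let $q=p(1+s)$ satisfy $X\ci Y\mid E$. For any functions $\varphi(X)$ and $\psi(Y)$, the functions $\varphi_E1_E$, $\psi_E1_E$ and $\varphi_E\psi_E1_E$ have mean zero under $p$. Independence under $q$ therefore gives
\begin{equation}\label{eq:exact}
\ip{s}{\varphi_E\psi_E1_E}=\ip{s}{\varphi_E1_E}\ip{s}{\psi_E1_E}/q(E).
\end{equation}
Apply this to a sequence $s_k$ such that $s_k/t_k\to s\in\cg T_p$. Division by $t_k$ shows that $s\perp\cg N$. For the functions in the statement, $\varphi_E=\varphi$ and $\psi_E=\psi$ at the contexts of $C_1$ and $C_2$. The sum of the left hand sides of (\ref{eq:exact}) over the contexts of $C_i$ is $\ip{s_k}{\varphi\psi}$ for both values of $i$. Equating the two sums of right hand sides and dividing by $t_k^2$, we obtain $Q(s)=0$ for the bases $\{1_E/\sqrt{p(E)}\}$; the sums in (\ref{eq:Q}) do not depend on the choice of orthonormal bases. So $\cg T_p\subseteq\{s\in\cg N^\perp:Q(s)=0\}$, and (i) holds with $U=\|\xi-\Pi\xi\|^2$.

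(ii) By the polar decomposition, the map $s\mapsto y$ on $\cg N^\perp$ is a partial isometry onto the range of $\Sigma$, followed by $\Sigma^{1/2}$. Directions on which a form does not depend have no effect on the distance to its zero set, and this gives the distribution of $D$. If a sequence of forms converges, their zeros nearest to $\zeta$ have norm at most $\|\zeta\|$, and every accumulation point is a zero of the limit form. This proves lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:orth}]
Let $E$ be null, $s=(X-f_E)e\in\cg S_E$ and $q=p(1+ts)$, with $t$ small. It is enough to show that, in passing from $p$ to $q$, the constraints (\ref{eq:forest}) remain true at all $F\ne E$, that $u_F$ is unchanged for null $F\ne E$, and that $V_F$ is unchanged for all null $F$.

Nothing changes at contexts disjoint from $E$. Within each child of $E$, $X$ is independent of $Y$ and has mean $f_E$ under $p$. So the mass of the child and its distribution of $Y$ are unchanged, and $V_E$ is unchanged. The distribution of $X$ within $E$ is also unchanged, because $e$ has mean zero. Hence $u_F$ and $V_F$ are unchanged for every $F$ which strictly contains $E$.

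Finally, let $F$ be contained in a child of $E$. The part of the table inside $F$ is multiplied by a positive function of $X$. This preserves independence in every context contained in $F$, and hence the constraints at $F$. If $F$ is null then, given $F$, the variable $X$ is independent of the pair formed by $Y$ and the child of $F$. Multiplication by a function of $X$ preserves this independence and the conditional distribution of the pair, so $u_F$ and $V_F$ are unchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:trace}]
The pair $(W_1,W_2)$ is independent of the signs $X,Y,S_1,T_1,S_2,T_2,R$. The mean of $\omega_k(W_1)\omega_l(W_2)$ is $0$ for $k\ne l$ and $1/2$ for $k=l\ge1$. Let $\cg H^{(k)}$ be spanned by the products of functions of the signs with $\omega_k(W_1)$ or $\omega_k(W_2)$. These spaces are orthogonal, and $\cg N_2$ is the sum of its intersections with them. Let $P_2$ be the projector onto $\cg N_2$. On the functions which appear in $Q_k$, $\Pi$ acts as the identity minus $P_2$, so their images lie in $\cg H^{(k)}$. Their Gram matrix does not depend on $L$ and is the same for all $k\ge1$. It only remains to compute the mean.

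Fix $k\ge1$ and write $\omega^i=\omega_k(W_i)$. Since $\ip{Xe\omega^i}{Ye\omega^i}=0$,
$$
\E\,Q_k(\Pi\xi)=\tau_2-\tau_1,\qquad \tau_i=\sum_{e\in\cg A_i}\ip{P_2(Xe\omega^i)}{P_2(Ye\omega^i)} .
$$
Let $\E_0$ denote the mean under independent uniform signs; the signs contained in $Z$ have density $w$ with respect to this distribution. We have
$$
w\,\E(M^2\mid Z)=\lambda+\mu S .
$$
Here $(\lambda,\mu)=(1,1/2)$ if $\{1,2\}\notin\cg C$. Otherwise $\E(M^2\mid Z)=1-(1-f^2)(1-g^2)$ equals $13/48$ for $S=1$ and $7/16$ for $S=-1$, which gives $(\lambda,\mu)=(5/16,3/32)$.

The space $\cg N_2\cap\cg H^{(k)}$ is spanned by the twelve functions $Mh\omega^j$, with $h\in\cg A_j$ and $j=1,2$. The inner product of two of them is $\E_0\{(\lambda+\mu S)hh'\}$, multiplied by $1/2$ if their indices $j$ differ. Their Gram matrix is thus $\lambda$ times the identity, apart from the entry $\lambda/2$ between the two constant monomials and the entry $\mu/2$ between $S_1$ and $S_2$. The $j$th diagonal block of its inverse is a diagonal matrix. Its entries are $4/(3\lambda)$ at $h=1$, $(1+\gamma)/\lambda$ at $h=S_j$ and $1/\lambda$ elsewhere, where
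$$
\gamma=\frac{\mu^2}{4\lambda^2-\mu^2}>0 .
$$

For both choices of $M$, $\E(XM\mid Z)=g$ and $\E(YM\mid Z)=f$. So the inner products of $Xe\omega^i$ and $Ye\omega^i$ with $Mh\omega^j$ are $\E_0(wgeh)$ and $\E_0(wfeh)$, multiplied by $1/2$ if $i\ne j$. Every monomial in (\ref{eq:fg}) contains a sign from each of $Z_1$ and $Z_2$, so these inner products vanish when $j=i$ or $h=1$. Hence, with $j\ne i$,
$$
4\lambda\tau_i=\sum_{e\in\cg A_i}\sum_{h\in\cg A_j}\E_0(wgeh)\,\E_0(wfeh)+\gamma\sum_{e\in\cg A_i}\E_0(wgeS_j)\,\E_0(wfeS_j).
$$
The double sum is the same for $i=1$ and $i=2$. In the last sum, the terms of (\ref{eq:fg}) which contain $T$ contribute nothing. For $i=1$ only $e=S_1$ contributes, and gives $1/64$. For $i=2$ the monomials $e=S_2$ and $e=S_2R$ give $1/64$ and $-1/64$. Therefore $\E\,Q_k(\Pi\xi)=-\gamma/(256\lambda)<0$.
\end{proof}

\end{document}
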